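# The Price of Fidelity: Learning Probabilistic Suffix Automata in the Reverse Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Probabilistic Suffix Automaton (PSA) can be learned so that text produced by the target is likely under the hypothesis. We ask for the converse: text of unbounded length produced by the hypothesis should be likely under the target, with KL-divergence at most $\epsilon$ per symbol. Such a hypothesis must never write a forbidden word, although the sample may contain no evidence of which words are forbidden. We show that for targets with $n$ states over $k$ symbols, and memory length at most $n$, the sample and time complexity of this task is $n^{(\log k)/\epsilon+O(1)}$. The algorithm protects itself against unseen rules by discarding part of its model at random. It works from a single sample string and needs no mixing assumption. For general probabilistic finite automata we prove that the same task requires $e^{\Omega(\sqrt n)}$ sample symbols, regardless of computation.

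## 1. Introduction

A statistical model of sequences can be used to score text or to write it. Ron, Singer and Tishby [16] had both uses in mind when they introduced Probabilistic Suffix Automata, which are Markov chains whose memory length depends on the context. Their algorithm finds, in polynomial time, a hypothesis $G$ for which the divergence $D_{KL}[P_M\|P_G]$ from the target $M$ is small per symbol. This is an average over text written by the target, so it is suited to scoring.

For writing, the corresponding average is over text written by the hypothesis. This gives the reverse divergence $D_{KL}[P_G\|P_M]$. We ask whether PSAs can be learned in this sense, and at what cost.

At first sight they cannot. A small PSA may behave like a fair coin except that it forbids one word of length $L$. A sample much shorter than $2^L$ says nothing about that word, yet a hypothesis which ever writes it has infinite divergence. The learner could use only those words of length $L$ that it has seen. But then it merely replays the sample, and the divergence charges it for all the entropy that it has lost.

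The way out is that a learner can avoid a word without knowing it. It can confine itself to a *random* language which has nearly full entropy but is unlikely to contain any given improbable word. We show that this can be done for an arbitrary PSA, and that at most $n$ unknown words have to be avoided.

Our main result is as follows. Let the target have at most $n$ states and memory length at most $L$, over $k$ symbols. From a single sample string of length
$$
\Big(\frac{nLk}{\epsilon\delta}\Big)^{O(1)}\cdot\Big(\frac{Cn\log^2k}{\epsilon^3\delta}\Big)^{(\log k)/\epsilon}, \tag{1}
$$
our algorithm finds, with probability $1-\delta$, a generator whose reverse divergence is at most $\epsilon$ per symbol. Here $C$ and the $O(1)$ are absolute constants. Nothing is assumed about the smallest transition probability or the mixing rate.

We also prove that $(n/\delta)^{(\log k)/\epsilon-1-o(1)}$ symbols are necessary when $\epsilon<(\log k)/4$. The exponent is thus determined up to an additive constant. Equivalently, when the sample size $m$ is a large power of $n$, the best achievable divergence is about $\log k\cdot\log n/\log m$. Finally, we show that general probabilistic automata need samples exponential in $\sqrt n$, even when their memory is finite.

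### 1.1. Related Work

Variable memory models go back to Rissanen [14]. The guarantees of context tree weighting [20], of the algorithm in [16], and of state merging for general automata [4] concern the forward divergence. In that direction the known obstacles to learning general automata from independent strings are computational [1], [8]. Our separation between PSAs and general automata is statistical and unconditional.

One can control the reverse divergence by estimating every transition probability to small relative error; see Skorski [18] for estimates of this kind for binary chains. This requires visiting every state, which may take time exponential in $L$. We know of no earlier bound for our problem that is subexponential in $L$. The fact that frequently visited contexts can be estimated before a chain has mixed is used by Asadi, Paravi Torghabeh and Santhanam [3].

Hanneke, Kalai, Kamath and Tzamos [5] study generators that rarely produce invalid outputs, with the help of a validity oracle; see also [15] and [6]. We have no oracle, and since the output is unbounded we cannot tolerate any positive rate of invalid words. Kleinberg and Mullainathan [9] introduced generation from positive examples in the limit. Later work studies the conflict between validity and breadth [7], [10], and Arenas et al. [2] prove exponential and larger sample bounds for classes of regular languages under adversarial presentation. These results do not bound the divergence from a stochastic source.

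Several of our tools are borrowed. The first stage of the algorithm is a variant of the tree construction in [16], followed by its conversion to an automaton. The parsing into phrases is Tunstall's [19]. Replacing a distribution by a random subset of its support is in the spirit of Wyner's soft covering argument [21], and the final normalization is the Shannon–Parry construction [13]. Languages obtained by deleting words of a fixed length independently were studied by McGoff [12]. Such deletions cost entropy at every position, whereas ours cost it once per phrase.

### 1.2. Overview of the Paper

Section 2 fixes notation and Section 3 defines the learning model. The lower bounds are stated in Section 4. The algorithm is described in Section 5 and analyzed in Section 6, and Section 7 gives two consequences. Appendices A and B prove the lower bounds. Appendix C proves the lemmas used in the analysis.

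## 2. Preliminaries

### 2.1. Basic Definitions and Notations

The alphabet $\Sigma$ has $k\ge2$ symbols, and $\mathsf e$ is the empty word. For a nonempty word $w$, $\mathit{suffix}(w)$ is $w$ without its first symbol. A *factor* of $w$ is a contiguous subword. Logarithms are natural, and $\rho(B)$ is the spectral radius of a matrix $B$.

### 2.2. Probabilistic Finite Automata and Suffix Automata

A *Probabilistic Finite Automaton* (PFA) $M$ has a finite state set $Q$ and an initial distribution $\pi$. In state $q$ it emits $\sigma$ with probability $\gamma(q,\sigma)$ and moves to the state $\tau(q,\sigma)$. We write $P_M(x)$ for the probability that its output begins with $x$, and $P_M(x|q)$ for the same probability when it starts in $q$. The distribution of the first $N$ symbols is $P_M^N$.

An *$L$-PSA*, where $L\ge1$, is a PFA whose states are words of length at most $L$, none a suffix of another, such that $\tau(q,\sigma)$ is a suffix of $q\sigma$ whenever $\gamma(q,\sigma)>0$. As in [16], targets are strongly connected and aperiodic, and $\pi$ is stationary.

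A *node* is a suffix of a state, possibly the state itself or $\mathsf e$. If a PSA generates $y$ from $q_0$, the state it reaches is a suffix of $q_0y$. This gives the following fact.

**Fact 1.** Every word generated by a PSA is a node or ends with a state. If it ends with a state $q$, then the PSA is in $q$ after generating it.

## 3. The Learning Model

**Definition.** A source $G$ of infinite strings is **$\epsilon$-faithful** to $M$ if
$$
\limsup_{N\to\infty}\frac1N D_{KL}[P_G^N\|P_M^N]\le\epsilon,\qquad\text{where}\quad
D_{KL}[P_G^N\|P_M^N]=\sum_{x\in\Sigma^N}P_G(x)\log\frac{P_G(x)}{P_M(x)} .
$$

A faithful source never writes a word that $M$ cannot write. It also cannot confine itself to a small set of strings, because Jensen's inequality gives
$$
D_{KL}[P_G^N\|P_M^N]\ \ge\ -\log P_M^N\big(\text{support of }P_G^N\big). \tag{2}
$$
It may, however, ignore a part of the target that is hard to reach from the rest. This is why mixing will play no role.

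The learner is given $n$, $L$, $\epsilon$ and $\delta$. It must output a source that is $\epsilon$-faithful with probability at least $1-\delta$, over the sample and its own coins. We treat both sampling scenarios of [16]: $m$ independent strings of length $L+1$, or one string of length $m+L$. In either case the sample provides $m$ *windows* of length $L+1$.

Our lower bounds count sample symbols. They allow any number of independent strings of any prescribed lengths, arbitrary sources as hypotheses, and unlimited computation.

## 4. Lower Bounds

**Theorem 1.** *Fix $k\ge2$ and $0<\epsilon<(\log k)/4$, and let $1/n\le\delta\le1/8$. Any learner for $L$-PSAs with at most $n$ states needs*
$$
(n/\delta)^{(\log k)/\epsilon-1-o(1)}
$$
*sample symbols as $n\to\infty$, already for some $L=O(\log n)$.*

The target in the proof is uniform except for about $n$ random forbidden words, which are too long to be noticed. To avoid them all, the hypothesis can use only about a $\delta/n$ fraction of the words of that length, and (2) turns this into a loss per symbol. The details are in Appendix A.

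**Theorem 2.** *For every $\epsilon<\log2$, any learner for PFAs with at most $n$ states over three symbols needs $e^{\Omega(\sqrt n)}$ sample symbols to succeed with probability $1/2$. This holds even for targets that are Markov chains of order at most $\sqrt n$.*

A general automaton can count, so it can forbid a whole Hamming ball. Any set of words with positive entropy is likely to meet a random ball, even one of exponentially small measure. The proof is in Appendix B. For these targets, repeating one sample block forever is already $(\log2)$-faithful. Thus no fixed improvement over repetition can be learned from a polynomial sample.

## 5. The Learning Algorithm

The algorithm has three stages.

1. It builds a small weighted graph that predicts well in every context seen often enough. The graph may be badly wrong in the other contexts.
2. It cuts the paths of the graph into *phrases* and keeps a phrase of weight $p$ with probability roughly $p^\alpha$. A rare context contains several phrases of very small total weight, so it is unlikely to survive.
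3. It gives the surviving phrases weight $p^{1-\alpha}$, which compensates on average for the deleted ones, and normalizes the result to a PFA.

Two details of the second stage matter. A periodic word may consist of one phrase repeated, so we use $d$ independent sets of coins in rotation. A long word of low entropy can be parsed in many ways, so we slightly penalize long phrases. The penalty keeps $L$ out of the second factor in (1).

The first $L$ symbols of a window are its *head*. Let $\tilde P(w)$ be the fraction of heads that end with $w$, and let $\tilde P^+(w)$ be the fraction of windows that end with $w$. For $|w|\le L$ with $\tilde P(w)>0$, put
$$
\tilde P(\sigma|w)=\tilde P^+(w\sigma)/\tilde P(w).
$$

The algorithm takes two accuracy parameters, $0<\alpha\le1/2$ and $0<\eta\le1$, which will later be chosen in terms of $\epsilon$. It sets
$$
\begin{aligned}
&d=\lceil1/\alpha\rceil,\qquad V=n(L+1)^2,\qquad t=\lceil4dV/\eta\rceil,\qquad K=\big(12\,t\,d\,V^2(L+1)/\delta\big)^4,\\
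&\theta_1=\frac1{28\,kV(L+1)t},\qquad \zeta=\frac{\eta\theta_1}{6L^2},\qquad
\beta=\Big(\frac{\eta\delta}{9nd}\Big)^{1/\alpha},\qquad \theta_0=\frac{\theta_1^2\beta}{4K^2}.
\end{aligned}
$$
Only $\beta$ and $\theta_0$ have $1/\alpha$ in an exponent. Note that $K^{-d}\le\beta$ and $2\theta_0<\theta_1$. A word $w$ of length at most $L$ is *frequent* if $\tilde P(w)\ge\theta_0$, and *rare* otherwise.

**Algorithm Learn-Generator**

1. **Contexts.** Call a nonempty frequent word $w$ *informative* if $|\tilde P(\sigma|w)-\tilde P(\sigma|\mathit{suffix}(w))|>2\zeta$ for some $\sigma$. Let $F$ consist of $\mathsf e$ and all factors of informative words. Fail if $|F|>V$. For any word $y$, let $[y]$ be its longest suffix in $F$.

2. **Graph.** For $u\in F$ and $\sigma$ with $\tilde P^+(u\sigma)\ge\theta_1$, draw an edge labeled $\sigma$ from $u$ to $[u\sigma]$, of weight $A(u,\sigma)=\tilde P(\sigma|u)$. Write $(u,x)$ for the path from $u$ that spells $x$, and $A(u,x)$ for the product of its weights.

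3. **Phrases.** Call a path $(u,p)$ *unfinished* if $|p|\le L$ and $A(u,p)>1/K$. A *phrase* is a path $(u,p\sigma)$ that is not unfinished although $(u,p)$ is. A phrase is *short* if its length is at most $L$.

4. **Thinning.** Independently for each $i\in\mathbb Z_d$ and each phrase $(u,a)$, keep $(i,u,a)$ with probability
$$
\kappa(u,a)=\begin{cases}A(u,a)^\alpha\,(1+\eta|a|/2)^{-2}&\text{if the phrase is short,}\\ 1&\text{otherwise.}\end{cases}
$$

5. **Thinned graph.** The vertices of $H$ are the triples $(i,u,p)$ with $(u,p)$ unfinished. An edge labeled $\sigma$ leads from $(i,u,p)$ to $(i,u,p\sigma)$ if $(u,p\sigma)$ is unfinished, and to $(i+1,[up\sigma],\mathsf e)$ if $(i,u,p\sigma)$ is a kept phrase. Its weight is $A([up],\sigma)^{1-\alpha}$. Let $W$ be the weighted adjacency matrix of $H$. Fail if $\rho(W)=0$.

6. **Normalization.** Take a strongly connected component of $H$ with spectral radius $\rho(W)$, and a positive right eigenvector $h$ of its matrix. Give an edge of weight $w$ from $g$ to $g'$ in this component the probability $w\,h(g')/(\rho(W)h(g))$. Output the resulting PFA $G$, started at a vertex $g_0$ where $h$ is largest.

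Since $F$ is closed under taking factors, $[[y]\sigma]=[y\sigma]$, so the path $(u,x)$ ends at $[ux]$. Every edge in Step 2 has weight at least $\theta_1$, and the weights leaving a vertex sum to at most 1. The map $(i,u,p)\mapsto[up]$ sends each path of $H$ to a path of that graph with the same labels. We say that the first path *lies over* the second.

## 6. Analysis of the Learning Algorithm

We prove a bound for every individual string, and deduce the bound on the divergence from it.

**Theorem 3.** *There is a fixed polynomial $\Pi$ in $n,L,k,1/\alpha,1/\eta,1/\delta$ with the following property. Let $M$ be an $L$-PSA with at most $n$ states, and let*
$$
m\ \ge\ \Pi\cdot\Big(\frac{18n}{\alpha\eta\delta}\Big)^{1/\alpha}.
$$
*In either sampling scenario, with probability at least $1-\delta$, Learn-Generator outputs a PFA $G$ with at most $\Pi$ states such that, for some state $q$ of $M$,*
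$$
P_G(x)\ \le\ e^{3\eta|x|}\,P_M(x|q)^{1-\alpha}\qquad\text{for every }x\in\Sigma^*. \tag{3}
$$
*The algorithm uses at most $m\Pi$ operations, together with eigenvector computations on matrices of order at most $\Pi$.*

We first isolate what is needed from the sample. Unlike the corresponding definition in [16], ours does not ask empirical frequencies to be close to stationary ones.

**Definition.** A sample is **typical** if the following hold for all $w\in\Sigma^{\le L}$.

- **(T1)** If $w$ is frequent and ends with a state $q$, then $|\tilde P(\sigma|w)-\gamma(q,\sigma)|\le\zeta$ for all $\sigma$.
- **(T2)** $|\tilde P^+(w)-\tilde P(w)|\le\zeta\max\{\tilde P(w),\theta_0\}$.

**Lemma 1.** *There is an absolute constant $c$ such that, if $m\ge c\,(L\log k+\log\frac1{\zeta\delta})/(\zeta^2\theta_0)$, the sample is typical with probability at least $1-\delta/3$.*

In the remaining lemmas a typical sample is fixed, and probabilities refer to the coins of Step 4. The next lemma says that a rare word can be spelled only by passing through one particular path of very small weight.

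**Lemma 2.**

1. $|F|\le V$.
2. *If $w$ is frequent, then $|\tilde P(\sigma|w)-\tilde P(\sigma|[w])|\le2L\zeta$ for all $\sigma$.*
3. *Let $z$ be a rare word spelled by some path in the graph of Step 2. There is a path $(u,v)$ with $|v|\le L$ and $A(u,v)\le\theta_1\beta/K^2$ that is contained in every path spelling $z$.*

The learner does not know which rare words are nodes of the target. The thinning removes all of them nevertheless, and what remains is predicted accurately.

**Lemma 3.** *With probability at least $1-\delta/3$, no path of $H$ spells a rare node.*

**Lemma 4.** *Suppose that no path of $H$ spells a rare node. Then every path of $H$ of length $L$ spells a word that ends with a state $q$ of $M$. If this path has a continuation in $H$ lying over $(u,x)$, then $P_M(x|q)\ge e^{-\eta|x|}A(u,x)$.*

Finally, the deletions do not destroy too much. In particular they do not leave only dead ends.

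**Lemma 5.** *With probability at least $1-\delta/3$, $\rho(W)\ge e^{-2\eta}$.*

The lemmas are proved in Appendix C.

**Proof of Theorem 3:** Since $d\le2/\alpha$, the bound on $m$ implies that of Lemma 1 for a suitable $\Pi$. With probability at least $1-\delta$, the sample is typical and the conclusions of Lemmas 3 and 5 hold. The algorithm then does not fail. The eigenvector in Step 6 exists by the Perron–Frobenius theorem, and the probabilities leaving each vertex sum to 1.

The chosen component contains a cycle, so some path of length $L$ ends at $g_0$. Let $q$ be the state that Lemma 4 assigns to this path. Suppose that $G$ generates $x$ along a path from $g_0$ to $g$, lying over $(u,x)$. The factors $h$ telescope, and $h(g)\le h(g_0)$. Hence
$$
P_G(x)=\frac{h(g)}{h(g_0)}\,\rho(W)^{-|x|}A(u,x)^{1-\alpha}
\le e^{2\eta|x|}\big(e^{\eta|x|}P_M(x|q)\big)^{1-\alpha},
$$
which gives (3).

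The paths of a given length from a given vertex have total weight at most 1, so fewer than $K$ of them are unfinished. Thus $H$ has at most $dV(L+1)K$ vertices. Every frequent word is a suffix of a head, so Steps 1 and 2 need only the counts of the $O(mL)$ suffixes of heads and windows. The bounds on size and time follow. ∎

**Corollary 1.** *For $0<\epsilon\le1$, a sample of size (1) suffices to find, with probability at least $1-\delta$, an $\epsilon$-faithful PFA with $(nLk/\epsilon\delta)^{O(1)}$ states.*

**Proof:** Take $1/\alpha=(\log k)/\epsilon+2$ and $\eta=\alpha\epsilon/3$. The sample size in Theorem 3 then has the form (1), and
$$
3\eta+\alpha\log k=(1-\alpha)\epsilon. \tag{4}
$$
Let $D=D_{KL}[P_G^N\|P_M^N(\cdot|q)]$, which is finite by (3). The mean of $-\log P_M(x|q)$ under $P_G^N$ is $D$ plus the entropy of $P_G^N$, so it is at most $D+N\log k$. Taking logarithms in (3) and averaging gives
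$$
D\le3\eta N+\alpha(D+N\log k).
$$
By (4), $D\le\epsilon N$ for every $N$. Since $P_M(x)\ge\pi(q)P_M(x|q)$ and $\pi(q)>0$, the source $G$ is $\epsilon$-faithful. ∎

## 7. Applications

### 7.1. Generating Under an Unknown Constraint

Suppose that the target is the maximum entropy source of an irreducible constraint given by finitely many forbidden words, and that the constraint has capacity $h_0$. Then $P_M(x)=O(e^{-h_0|x|})$ for all $x$ [13]. An $\epsilon$-faithful source therefore has entropy rate at least $h_0-\epsilon$. By observing one legal string, the algorithm builds a generator that obeys the constraint forever and comes within $\epsilon$ of its capacity. The sample may be far too short to identify the constraint.

### 7.2. Avoiding All Improbable Events

With the parameters of Corollary 1, Hölder's inequality, (3) and (4) give
$$
P_G^N(E)\ \le\ e^{3\eta N}k^{\alpha N}P_M^N(E|q)^{1-\alpha}=\big(e^{\epsilon N}P_M^N(E|q)\big)^{1-\alpha}
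$$
for all $N$ and all $E\subseteq\Sigma^N$ simultaneously. Any behavior whose probability under the target decays at an exponential rate above $\epsilon$ is thus exponentially improbable under the generator. This holds even if the behavior is specified after the generator has been inspected.

Two questions remain open. We have not determined the additive constant in the exponent, and the one given by our proof is large. Our hypothesis is also a PFA, and we do not know whether a PSA of comparable size can always take its place.

## Appendix A. Proof of Theorem 1

Let $r=\lfloor n/\log^3n\rfloor$, and define $\ell$ by
$$
\ell+1=\big\lfloor\epsilon^{-1}\log\big(r/(128\delta)\big)\big\rfloor .
$$
Then $\ell=O(\log n)$ and $k^\ell=\Theta((r/\delta)^{(\log k)/\epsilon})$. Throughout, $n$ is large.

**The targets.** Choose $u_1,\dots,u_r\in\Sigma^\ell$ and $\sigma_1,\dots,\sigma_r\in\Sigma$ independently and uniformly. Call the choice *separated* if the $u_i$ are distinct and no proper suffix of any $u_i$ of length at least $\ell/2$ is a prefix of any $u_j$, including $j=i$. A specified overlap of length $b$ has probability $k^{-b}$. Separation therefore fails with probability at most $2r^2k^{-\ell/2}$. This is at most $\delta$, because $(\log k)/\epsilon>4$.

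For a separated choice, consider the following chain of order $\ell$. After $u_i$, the next symbol is uniform on $\Sigma\setminus\{\sigma_i\}$; call such a step *restricted*. After any other word it is uniform on $\Sigma$. Let $M$ be the stationary process on one closed communicating class of this chain.

Restricted steps are more than $\ell/2$ apart, and in such a step each symbol has probability at most $2/k$. Hence each word of length $\ell$ has probability at most $4k^{-\ell}$, and a given step is restricted with probability at most $p=4rk^{-\ell}$. Couple $M$ with uniform symbols so that they agree at all unrestricted steps. This shows that a sample of $m$ symbols is within total variation distance $mp$ of a uniform one.

To write $M$ as an $\ell$-PSA, let $\Phi$ be the set of factors of the $u_i$ of length less than $\ell$. Take as the state the shortest suffix of the text that is not in $\Phi$. These words form a suffix free set, and the state is $u_i$ whenever the text ends with $u_i$. If $q\notin\Phi$ then $q\sigma\notin\Phi$, so transitions are well defined. There are at most $k|\Phi|\le kr\ell^2\le n$ states, and those used by the closed class form a strongly connected graph.

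For uniformly random $x,y\in\Sigma^\ell$ and $\sigma\in\Sigma$, both $xy$ and $x\sigma y$ can be generated with probability at least $1-(4\ell+1)p>0$. Some two states are therefore joined by paths of lengths $\ell$ and $\ell+1$, so $M$ is aperiodic.

**What a faithful source must do.** Let $S(G)$ be the set of words of length $\ell+1$ that occur in strings of positive probability under $G$. If $G$ is $\epsilon$-faithful, then $S(G)$ contains no $u_i\sigma_i$. The support of $P_G^N$ has at most $|S(G)|^{\lceil N/(\ell+1)\rceil}$ strings, and each has probability at most $k^{-N}2^{2N/\ell+1}$ under $M$. By (2),
$$
\epsilon\ge\log k-\frac{\log4}\ell-\frac{\log|S(G)|}{\ell+1},
\qquad\text{so}\qquad
\frac{|S(G)|}{k^{\ell+1}}\ge\frac{e^{-\epsilon(\ell+1)}}{16}\ge\frac{8\delta}r .
$$

**Conclusion.** Run the learner on uniform symbols, independent of the $u_i$ and $\sigma_i$. With probability at least $1-2\delta-mp$, the choice is separated and the output is $\epsilon$-faithful to the corresponding target. On the other hand, a fixed set of density at least $8\delta/r$ misses all $r$ words $u_i\sigma_i$ with probability at most $e^{-8\delta}\le1-4\delta$. Hence $mp\ge2\delta$, and
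$$
m\ge\frac{\delta k^\ell}{2r}=\Omega\big((r/\delta)^{(\log k)/\epsilon-1}\big).\qquad∎
$$

## Appendix B. Proof of Theorem 2

Choose $0<c<1/2$ whose binary entropy is less than $\log2-\epsilon$. Let $\ell=\lfloor\sqrt n\rfloor-2$ and $p=e^{-c^2\ell/8}$, with $n$ large. For $z\in\{0,1\}^\ell$, let $B_z$ be the Hamming ball of radius $(1/2-c/4)\ell$ around $z$. By Hoeffding's inequality it contains at most a fraction $p\le1/2$ of the cube.

The stationary source $M_z$ writes independent blocks that are uniform on $\{0,1\}^\ell\setminus B_z$. Each block is followed by $\#$ or $\#\#$ with equal probability. Inside a block it suffices to remember the position and the number of disagreements with $z$, so $M_z$ is a PFA with at most $(\ell+2)^2\le n$ states. It is strongly connected, has cycles of lengths $\ell+1$ and $\ell+2$, and is a Markov chain of order at most $\ell$.

Let $M_*$ be the same source with blocks uniform on the whole cube. A sample of $m$ symbols meets at most $m$ blocks, so its distributions under $M_z$ and $M_*$ are within total variation distance $mp$.

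Let $S(G)$ be the set of blocks $x$ such that $\#x\#$ occurs in a string of positive probability under $G$. Suppose that $G$ is $\epsilon$-faithful to $M_z$. Then $S(G)$ is disjoint from $B_z$. A string of length $N$ from $M_z$ contains at least $N/(\ell+2)-2$ blocks together with their two adjacent delimiters. Given the positions of the delimiters, these blocks lie in $S(G)$ independently, each with probability at most $|S(G)|/2^{\ell-1}$. So (2) gives
$$
|S(G)|\ge2^{\ell-1}e^{-\epsilon(\ell+2)}\ge\tfrac18e^{(\log2-\epsilon)\ell}>\sum_{j\le c\ell}\binom\ell j .
$$
By the Sauer–Shelah lemma [17], any set $S$ of this size realizes all patterns on some set $I$ of at least $c\ell$ coordinates.

Fix such an $S$ and let $z$ be uniform. Choose $x\in S$ agreeing with $z$ on $I$, as a function of $z_I$ alone. The distance from $x$ to $z$ is binomial with mean at most $(1-c)\ell/2$. By Hoeffding's inequality, $x\in B_z$ except with probability at most $p$.

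On a sample from $M_*$, the learner's output is independent of $z$. It is therefore $\epsilon$-faithful to $M_z$ with probability at most $p$. On a sample from $M_z$, its success probability averaged over $z$ is at most $(m+1)p$. Success with probability $1/2$ requires $m\ge1/(2p)-1$. ∎

## Appendix C. Proofs of Technical Lemmas

**Proof of Lemma 1:** We use the inequalities of Hoeffding and Bernstein [11]. Let $w$ end with a state $q$. By Fact 1, the symbols following the successive heads that end with $w$ can be regarded as an initial segment of an i.i.d. sequence with distribution $\gamma(q,\cdot)$. For a single string this is the strong Markov property. If $w$ is frequent, the segment has length at least $m\theta_0$. So (T1) fails for a given $w$ and $\sigma$ with probability at most
$$
\sum_{j\ge m\theta_0}2e^{-2\zeta^2j}\le2\zeta^{-2}e^{-2\zeta^2m\theta_0}.
$$

For a single string, the last $L$ symbols of a window are the head of the next window. Hence $|\tilde P^+(w)-\tilde P(w)|\le1/m\le\zeta\theta_0$, and (T2) always holds.

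For independent strings, stationarity makes each of $\tilde P(w)$ and $\tilde P^+(w)$ an average of $m$ independent indicators with mean $P_M(w)$. Except with probability $4e^{-\Omega(m\zeta^2\theta_0)}$, both are within $\frac\zeta4\max\{P_M(w),\theta_0\}$ of this mean. Then $\max\{\tilde P(w),\theta_0\}\ge\frac34\max\{P_M(w),\theta_0\}$, and (T2) follows.

A union bound over the at most $k^{L+2}$ pairs $(w,\sigma)$ completes the proof. ∎

We shall use the following observation several times. Suppose that a path in the graph of Step 2 spells $y$, arrives at $u$, and continues with $\sigma$. Then $u=[u_0y]$, where $u_0$ is its first vertex. Comparing the lengths of $u$ and $y$ shows that at least one of the following holds:

- **(a)** $y$ is a suffix of $u$, and so $\tilde P^+(y\sigma)\ge\tilde P^+(u\sigma)\ge\theta_1$;
- **(b)** $u=[y]$.

**Proof of Lemma 2:**

*1st Claim.* An informative word $w$ occurs in the sample. If it were not a node, then by Fact 1 both $w$ and $\mathit{suffix}(w)$ would end with the same state. Both are frequent, so by (T1) their predictions would differ by at most $2\zeta$. Hence informative words are nodes, and every word in $F$ is a factor of a state. There are at most $V$ such factors.

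*2nd Claim.* The suffixes of $w$ longer than $[w]$ are frequent and are not in $F$, so they are not informative. Passing from $w$ to $[w]$ one symbol at a time changes the prediction by at most $2\zeta$ per symbol.

*3rd Claim.* Let $z^j$ be the prefix of $z$ of length $j$, and let $b\ge1$ be least such that $z^b$ is rare. By (T2), $\tilde P^+(z^b)\le2\theta_0<\theta_1$. So there is a least $a\ge0$ with $\tilde P^+(z^{a+1})<\theta_1$, and $a<b$.

Alternative (a) is impossible for $y=z^a$ and $\sigma=z_{a+1}$. Every path spelling $z$ is therefore at $u=[z^a]$ after $a$ symbols, and at $[z^j]$ after $j\ge a$ symbols. In particular it contains $(u,v)$, where $v=z_{a+1}\cdots z_b$.

Put $p_j=\max\{\tilde P(z^j),\theta_0\}$. Then $p_b=\theta_0$. Since $\tilde P^+(z^a)\ge\theta_1$, (T2) gives $p_a\ge\theta_1/2$. For $a\le j<b$ the word $z^j$ is frequent. By (T2), the second claim, and the lower bound $\theta_1$ on edge weights,
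$$
(1+\zeta)\,p_{j+1}\ \ge\ \tilde P^+(z^{j+1})=p_j\,\tilde P(z_{j+1}|z^j)\ \ge\ p_j\Big(1-\frac{2L\zeta}{\theta_1}\Big)A([z^j],z_{j+1}).
$$
As $3L\zeta/\theta_1\le1/(2L)$, this yields $p_{j+1}\ge(1-\frac1{2L})\,p_j\,A([z^j],z_{j+1})$. Multiplying at most $L$ such inequalities gives $\theta_0\ge\frac14\theta_1A(u,v)$. Thus $A(u,v)\le4\theta_0/\theta_1=\theta_1\beta/K^2$. ∎

**Proof of Lemma 3:** Every rare node ends with a *minimal* one, whose proper suffixes are all frequent. Two minimal rare nodes cannot be suffixes of the same state, so there are at most $n$ of them. By Lemma 2, it suffices to fix a path $(u,v)$ with $|v|\le L$ and $A(u,v)\le\theta_1\beta/K^2$, and to show that some path of $H$ lies over it with probability at most $\delta/(3n)$.

Let $J$ be the length of the shortest initial part of $(u,v)$ of weight at most $1/K$. This part has weight at least $\theta_1/K$. A path of $H$ lying over $(u,v)$ must complete its current phrase after $j$ symbols of $v$, for some $j\le J$. Fix $j$ and the index $i\in\mathbb Z_d$ at that moment.

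The rest of $(u,v)$ now splits in a determined way into phrases $a_1,\dots,a_s$ and an unfinished remainder. The phrases are short because $|v|\le L$, so each has weight at most $1/K$. The first $j$ symbols have weight at least $\theta_1/K$, and the remainder has weight above $1/K$. The product of the weights of the phrases is therefore at most $\beta$. In particular $s\ge1$.

The first $\min\{s,d\}$ phrases have different indices in $\mathbb Z_d$, so their coins are independent. The product of their weights is at most $\max\{\beta,K^{-d}\}=\beta$. Moreover $j+|a_1|\ge J$, by the definition of $J$. These phrases are thus all kept with probability at most $\beta^\alpha(1+\eta(J-j)/2)^{-2}$. Summing over $i$ and $j$ gives at most
$$
d\,\beta^\alpha\sum_{b\ge0}(1+\eta b/2)^{-2}\ \le\ \frac{3d\,\beta^\alpha}\eta=\frac\delta{3n}.\qquad∎
$$

**Proof of Lemma 4:** Consider a path of $H$ that spells $y$ and then takes an edge lying over $(u,\sigma)$.

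Suppose first that $y$ ends with a state $q$. Then $q$ is a node spelled by a path of $H$, so it is frequent. Apply the observation to the part of the path that spells $q$. In case (a), $u$ is frequent and ends with $q$, so (T1) applies to $u$. In case (b), (T1) and the second claim of Lemma 2 apply to $q$. In both cases
$$
\gamma(q,\sigma)\ge A(u,\sigma)-(2L+1)\zeta\ge(1-\eta/2)A(u,\sigma)\ge e^{-\eta}A(u,\sigma). \tag{C.1}
$$
In particular $\gamma(q,\sigma)>0$, and $y\sigma$ ends with the state $\tau(q,\sigma)$.

Suppose next that $y$ is a node, and hence frequent. In case (a), $\tilde P^+(y\sigma)>0$. In case (b), $\tilde P(\sigma|y)\ge\theta_1-2L\zeta>0$. So $y\sigma$ occurs in the sample, and by Fact 1 it is a node or ends with a state.

By induction from the node $\mathsf e$, every word spelled in $H$ is a node or ends with a state. A node of length $L$ is itself a state, which proves the first assertion. The second follows by multiplying (C.1) along the continuation. ∎

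**Proof of Lemma 5:** We show that a random walk on the graph survives for a long time, that it still does so after thinning, and that this forces a large spectral radius.

*Before thinning.* Regard $A$ as a substochastic matrix on $F$, and the missing mass in each row as the probability that the walk is killed. Let $\mu(u)$ be the fraction of heads $y$ with $[y]=u$. Let $f(u,\sigma)$ be the fraction of windows that have such a head and last symbol $\sigma$. We claim that
$$
\|\mu A-\mu\|_1\le7kV\theta_1. \tag{C.2}
$$
There are three sources of error. Vertices with $\mu(u)=0$ are omitted from the first two.

First, if $|u|=L$ then $f(u,\sigma)=\mu(u)\tilde P(\sigma|u)$. If $|u|<L$, the heads counted by $\mu(u)$ are exactly those ending with some $bu\notin F$, where $b\in\Sigma$. Each such $bu$ is rare, or is frequent and not informative. Hence
$$
\sum_{u,\sigma}|f(u,\sigma)-\mu(u)\tilde P(\sigma|u)|\le2kV\theta_0+2k\zeta .
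$$

Second, each pair $(u,\sigma)$ that is not an edge has $\mu(u)\tilde P(\sigma|u)\le\tilde P^+(u\sigma)<\theta_1$. These pairs contribute at most $kV\theta_1$.

Third, the image of $f$ under $(u,\sigma)\mapsto[u\sigma]$ is the distribution $\mu^+$ of $[y]$ over whole windows $y$. We have
$$
\mu(u)=\tilde P(u)-\sum_{b:\,bu\in F}\tilde P(bu),
$$
and the same formula gives $\mu^+$ in terms of $\tilde P^+$. By (T2), $\|\mu^+-\mu\|_1\le2V\zeta$.

Adding the three errors and using $\zeta,\theta_0\le\theta_1$ proves (C.2). Multiplication by $A$ does not increase the $\ell_1$ norm of a row vector. The walk started from $\mu$ therefore survives $t(L+1)$ steps with probability at least $1-7kV\theta_1t(L+1)=3/4$.

Let $B(u,u')$ be the total weight of the phrases from $u$ to $u'$. Phrases have length at most $L+1$, so the walk with the substochastic matrix $B$ survives $t$ steps with probability at least $3/4$.

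*After thinning.* Let $B_i(u,u')$ be the sum of $A(u,a)/\kappa(u,a)$ over the kept phrases $(i,u,a)$ from $u$ to $u'$. Its mean is $B(u,u')$. Only short phrases contribute to its variance, and for these $A(u,a)/\kappa(u,a)\le(L+1)^2K^{-1/2}$, since $\alpha\le1/2$. The variance is thus at most $(L+1)^2K^{-1/2}$, and
$$
\mathbb E\sum_{i,u,u'}|B_i(u,u')-B(u,u')|\le dV^2(L+1)K^{-1/4}=\frac\delta{12t}.
$$
By Markov's inequality, the sum is at most $1/(4t)$ with probability at least $1-\delta/3$. Assume that this happens.

Let $Z$ be the matrix on $\mathbb Z_d\times F$ whose entry from $(i,u)$ to $(i+1,u')$ is $\min\{B_i(u,u'),B(u,u')\}$, with all other entries zero. Its walk is that of $B$ with an additional killing probability of at most $1/(4t)$ per step. Started from $\mu$ with $i=0$, it survives $t$ steps with probability at least $1/2$. Its expected lifetime is therefore at least $t/2$.

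*The spectral radius.* Suppose that $\rho(Z)<1$. The expected number of visits to a vertex is largest when the walk starts there. So the expected lifetime is at most
$$
\operatorname{tr}(I-Z)^{-1}=\sum_\lambda\frac1{1-\lambda}\le\frac{dV}{1-\rho(Z)},
$$
where $\lambda$ runs over the eigenvalues of $Z$ with multiplicity. This gives $1-\rho(Z)\le2dV/t\le\eta/2$. In all cases, then, $\rho(Z)\ge e^{-\eta}$.

Since $(1+\eta|a|/2)^2\le e^{\eta|a|}$ and $|a|\ge1$, every phrase satisfies
$$
e^\eta\,\frac{A(u,a)}{\kappa(u,a)}\le e^{2\eta|a|}A(u,a)^{1-\alpha}.
$$
Distinct sequences of kept phrases give distinct paths of $H$. Hence the sum of the entries of $\sum_j(e^\eta Z)^j$ is at most that of $\sum_j(e^{2\eta}W)^j$. The first sum diverges because $\rho(e^\eta Z)\ge1$. So does the second, and $\rho(W)\ge e^{-2\eta}$. ∎
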